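\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SIZE}{\mathrm{SIZE}}

\title{\bf Sharp Standardization Thresholds for Testing Functional Linear Models with All Empirical Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bootstrap test of Lin and Lin for a null slope in functional linear regression maximizes the sample covariances between principal component scores, each divided by an estimated standard deviation raised to a power $\tau\in[0,1)$. It was proposed as a test that remains valid when \emph{all} empirical principal components are retained. We determine the fixed values of $\tau$ for which this is true when predictor and response are both functions, with sub-exponential projections and simple covariance eigenvalues of orders $j^{-\alpha_1}$ and $j^{-\alpha_2}$, where $\alpha_1,\alpha_2>1$. The test keeps its asymptotic level for every such independent pair if and only if $\tau<1-1/\Theta$. Here $\Theta=\alpha_1+\alpha_2$ if the data are centered at their population means, and
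\[
\Theta=\alpha_1+\alpha_2+2+\frac{\alpha_1-1}{2\alpha_1-1}+\frac{\alpha_2-1}{2\alpha_2-1}
\]
if they are centered at their sample means. Above the threshold, the size tends to one for an explicit sub-Gaussian distribution that does not depend on the sample size. When $\alpha_1>2$, this distribution meets all the assumptions under which the test was proposed. For sample-centered data, a floor on the variance estimates restores validity for every $\tau<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis underlies much of the inference carried out with functional data; book-length accounts include Ramsay and Silverman (2005) and Horv\'ath and Kokoszka (2012). A standard use of it is in the linear model
\begin{equation}\label{eq:model}
Y-\E Y=\beta(X-\E X)+Z,
\end{equation}
where $X$ and $Y$ take values in separable Hilbert spaces, $\beta$ is a Hilbert--Schmidt operator, and the centered error $Z$ is independent of $X$. We consider the function-on-function case, in which both spaces are infinite-dimensional, and the problem
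\begin{equation}\label{eq:ht}
\mathrm H_0:\beta=0\qquad\text{versus}\qquad \mathrm H_a:\beta\ne0 .
\end{equation}
Under $\mathrm H_0$, the variables $X$ and $Y$ are independent.

Most tests of \eqref{eq:ht} that use principal components retain only the leading ones. Examples are Cardot et al.\ (2003), Hilgert et al.\ (2013) and Lei (2014) for a scalar response, and Kokoszka et al.\ (2008) for a functional response. Lin and Lin (2021) proposed to retain all of them. Their max statistic uses the partial standardization of Lopes et al.\ (2020) and Lin et al.\ (2023), in which an exponent $\tau<1$ damps the coordinates of small variance. Later work treats robust max statistics (Liu and Lopes, 2024) and high-dimensional self-normalized sums (Su and Zhao, 2026), with coordinates that are specified in advance. For empirical principal components, Lin and Lin (2021) argue that every $\tau\in[0,1)$ gives an asymptotically valid test. Larger values of $\tau$ give more weight to high-order components, so the admissible range of $\tau$ limits how much use the test can make of them.

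In this paper we find that range. First, we construct independent sub-Gaussian $X$ and $Y$ for which the size of the test tends to one whenever $\tau$ exceeds an explicit number $\tau^*<1$. At $\tau=\tau^*$ the size can still be arbitrarily close to one. Thus validity with all components does not hold in the generality in which it was stated. Second, we prove that the test is asymptotically valid for every $\tau<\tau^*$, under sub-exponential tails and simple, polynomially decaying eigenvalues. Within this class, therefore, no example fails at a smaller exponent.

In addition, the threshold depends on how the data are centered, which is usually treated as immaterial. If both spectra decay as $j^{-3}$, then $\tau^*=5/6$ for known means and $\tau^*=39/44$ for estimated means. The two failures have different causes. With known means, the scores on the last component can be nearly constant across subjects. With estimated means, they can consist of one large value balanced by many small ones. If the large value is multiplied by a nearly zero score from the other sample, it vanishes from the variance estimate, while the bias it induces remains.

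Our analysis has two main ingredients. One is a self-normalized inequality for permuted inner products, derived from the Bernstein inequality of Bercu et al.\ (2015). The other bounds an empirical eigenvalue in terms of the localization of its score vector. Several ideas are borrowed. That rare large values can defeat inference on a mean goes back to Bahadur and Savage (1956); see also Logan et al.\ (1973) on self-normalized sums. We use the small-ball method (Koltchinskii and Mendelson, 2015), and we split the Gram matrix into low and high frequencies as in Bartlett et al.\ (2020). Related eigenvector results are the no-gaps delocalization of Rudelson and Vershynin (2016) and the localization of the bottom singular vector under heavy tails (Bao et al., 2024). In our setting localization occurs with light tails, and its exact cost in the eigenvalue determines $\tau^*$.

Section \ref{sec:meth} defines the test and Section \ref{sec:theory} states the results. The two constructions are given in Section \ref{sec:examples}, and Section \ref{sec:conc} concludes. The proofs follow in the Supplementary Material.

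\section{Methodology}\label{sec:meth}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. We distinguish two ways of centering:
\[
\text{(P)}\quad X_i^\circ=X_i-\E X,\ \ Y_i^\circ=Y_i-\E Y;\qquad\quad
\text{(S)}\quad X_i^\circ=X_i-\bar X,\ \ Y_i^\circ=Y_i-\bar Y .
\]
Lin and Lin (2021) formulate the test under (P) and prescribe (S) in practice.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{p_1}$ be all the positive eigenvalues of $\hat C_X=n^{-1}\sum_i X_i^\circ\otimes X_i^\circ$, with orthonormal eigenelements $\hat\phi_j$ chosen as measurable functions of $\hat C_X$. Define $\hat\rho_k$ and $\hat\psi_k$, $k\le p_2$, from $\hat C_Y$ in the same way. Any further components have zero scores and are omitted. Let $V_i$ be the vector with coordinates
\[
V_{i,jk}=\ip{X_i^\circ}{\hat\phi_j}\ip{Y_i^\circ}{\hat\psi_k},\qquad j\le p_1,\ k\le p_2 .
\]
Write $\bar V$ for the mean of the $V_i$, put $\hat\Sigma=n^{-1}\sum_i(V_i-\bar V)(V_i-\bar V)^\top$, and denote the diagonal entries of $\hat\Sigma$ by $\hat\sigma_{jk}^2$. For a fixed $\tau\in[0,1)$, set
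\begin{equation}\label{eq:T}
T_{jk}=\frac{\sqrt n\,\bar V_{jk}}{\hat\sigma_{jk}^\tau},\qquad
T=\max_{j,k}|T_{jk}|,\qquad
M^\star=\max_{j,k}\frac{S^\star_{jk}}{\hat\sigma_{jk}^\tau},
\end{equation}
where $S^\star\sim N(0,\hat\Sigma)$ given the data. We take $0/0=0$ and $|x|/0=\infty$ for $x\neq0$.

At level $\varrho\in(0,1)$, the test rejects if $\max T_{jk}$ exceeds the conditional $1-\varrho/2$ quantile $\hat q$ of $M^\star$, or if $\min T_{jk}$ is below the $\varrho/2$ quantile of the bootstrap minimum. By symmetry of $S^\star$ the latter quantile is $-\hat q$. The size is therefore
\[
\SIZE_n=\Pb(T>\hat q)\quad\text{under }\mathrm H_0 .
\]

To analyze $T_{jk}$, we introduce the \emph{score vectors} $a^{(j)},b^{(k)}\in\R^n$, which are the unit vectors with entries
\[
a^{(j)}_i=(n\hat\lambda_j)^{-1/2}\ip{X_i^\circ}{\hat\phi_j},\qquad
b^{(k)}_i=(n\hat\rho_k)^{-1/2}\ip{Y_i^\circ}{\hat\psi_k}.
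\]
The vector $a^{(j)}$ is an eigenvector of the Gram matrix $\bG=(\ip{X_i^\circ}{X_l^\circ})_{i,l}$, with eigenvalue $n\hat\lambda_j$. For $a=a^{(j)}$ and $b=b^{(k)}$, let
\begin{equation}\label{eq:WQ}
W=\sum_i a_ib_i,\qquad Q^2=\sum_i a_i^2b_i^2,\qquad Q_0^2=Q^2-W^2/n,\qquad t=W/Q_0 .
\end{equation}
Then $\sqrt n\bar V_{jk}=(n\hat\lambda_j\hat\rho_k)^{1/2}W$ and $\hat\sigma_{jk}^2=n\hat\lambda_j\hat\rho_kQ_0^2$. Hence, when $Q_0>0$,
\begin{equation}\label{eq:rep}
|T_{jk}|=|t|\,\hat\sigma_{jk}^{1-\tau}=|t|^\tau\big(n\hat\lambda_j\hat\rho_kW^2\big)^{(1-\tau)/2}.
\end{equation}
The question is whether the small factor $\hat\sigma_{jk}^{1-\tau}$ offsets the Student statistic $t$, which can be of order $\sqrt n$ under $\mathrm H_0$.

\section{Theory}\label{sec:theory}

Throughout, $\|\cdot\|$ is the Hilbert, Euclidean or operator norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. The covariance operators $C_X$ and $C_Y$ have eigenpairs $(\lambda_j,\phi_j)$ and $(\rho_k,\psi_k)$, with complete systems of eigenelements. We write $\|h\|_X^2=\ip{C_Xh}{h}$.

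\begin{assumption}[Tails]\label{as:tail}
For some $K_0$ and all $h$, $\|\ip{X-\E X}{h}\|_{\psi_1}\le K_0\|h\|_X$. The same condition holds for $Y$.
\end{assumption}

We call $X$ \emph{sub-Gaussian} if this inequality holds with the $\psi_2$ norm.

\begin{assumption}[Spectra]\label{as:eig}
The eigenvalues are strictly decreasing, with $\lambda_j\asymp j^{-\alpha_1}$ and $\rho_k\asymp k^{-\alpha_2}$ for some $\alpha_1,\alpha_2>1$.
\end{assumption}

Under $\mathrm H_0$ these conditions follow from those of Lin and Lin (2021). They require $\alpha_1>2$ and impose the $\psi_1$ condition on $(X-\E X)\otimes(Y-\E Y)$. Applying that condition to rank-one tensors and using conditional Jensen's inequality gives Assumption \ref{as:tail}.

Define $\gamma_l=(\alpha_l-1)/(2\alpha_l-1)$ for $l=1,2$, and
\begin{equation}\label{eq:Theta}
\tau^*=1-\frac1\Theta,\qquad
\Theta=\begin{cases}\alpha_1+\alpha_2&\text{under (P)},\\
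\alpha_1+\alpha_2+2+\gamma_1+\gamma_2&\text{under (S)}.\end{cases}
\end{equation}

The exponents $\gamma_l$ come from the geometry of the score vectors. We measure the spread of a unit vector $a\in\R^n$ by
\[
m(a)=n^{-1/2}\|a\|_1\in[n^{-1/2},1].
\]
For $\eta\in(0,1)$, we call $a$ \emph{$\eta$-flat} if there is $\kappa\ne0$ such that $|a_i-\kappa|\le\eta|\kappa|$ for all but at most $\eta n$ indices.

\begin{proposition}\label{prop:scores}
Let $X$ satisfy Assumptions \ref{as:tail} and \ref{as:eig}. Under either centering, with probability tending to one, the following hold for all $j\le p_1$.
\begin{enumerate}
\item[(a)] If $j\le n/\log^4n$, then $\hat\lambda_j\ge c\lambda_j$ and $\|\hat\phi_j\|_X^2\le C\hat\lambda_j$.
\item[(b)] Either $m(a^{(j)})\ge c$, or $\hat\lambda_j\le(\log n)^Cn^{-\alpha_1}m(a^{(j)})^{2\gamma_1}$.
\item[(c)] The vector $a^{(j)}$ is not $(\log n)^{-7}$-flat.
\end{enumerate}
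\end{proposition}

Part (b) says that a strongly localized score vector must have an eigenvalue much smaller than $\lambda_n$. The second example in Section \ref{sec:examples} attains this bound, up to the logarithmic factor, with $m(a^{(j)})\asymp n^{-1/2}$.

Let $\mathcal G_{jk}\sim N(0,(\lambda_j\rho_k)^{1-\tau})$, $j,k\ge1$, be independent. Denote by $q$ the $1-\varrho/2$ quantile of $\sup_{j,k}\mathcal G_{jk}$.

\begin{theorem}[Validity below the threshold]\label{thm:valid}
Suppose that $\mathrm H_0$ and Assumptions \ref{as:tail} and \ref{as:eig} hold. Under either centering, if $0\le\tau<\tau^*$, then
\[
\SIZE_n\to\Pb\Big(\sup_{j,k}|\mathcal G_{jk}|>q\Big)\in[\varrho/2,\varrho].
\]
\end{theorem}

The next theorem shows that this range cannot be enlarged, even by its endpoint.

\begin{theorem}[Failure at and above the threshold]\label{thm:fail}
Fix $\alpha_1,\alpha_2>1$ and one of the two centerings. For each integer $j_0\ge0$ there are independent sub-Gaussian $X$ and $Y$, with
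\[
\lambda_j=(j+j_0)^{-\alpha_1},\qquad\rho_k=(k+j_0)^{-\alpha_2},
\]
whose laws do not depend on $n$, $\tau$ or $\varrho$, such that:
\begin{enumerate}
\item[(1)] if $\tau^*<\tau<1$, then $\SIZE_n\to1$ for every $j_0$;
\item[(2)] if $\tau=\tau^*$, then $\lim_{j_0\to\infty}\liminf_{n\to\infty}\SIZE_n=1$.
\end{enumerate}
If $\alpha_1>2$, these laws also satisfy Assumptions 3.1--3.3 of Lin and Lin (2021).
\end{theorem}

Consequently, $\limsup_n\SIZE_n\le\varrho$ for every null distribution satisfying Assumptions \ref{as:tail} and \ref{as:eig} if and only if $\tau<\tau^*$. For $\alpha_1>2$ the same equivalence holds within the class of Lin and Lin (2021).

\begin{rem}
Theorem 3.8 of Lin and Lin (2021) bounds the size uniformly over a class of orthonormal bases, and their Proposition 3.4 places the empirical eigenbases in that class with high probability. Validity with the empirical bases is then inferred. However, a bound on the rejection probability for each nonrandom basis does not bound it for a basis selected from the same data. Theorem \ref{thm:fail} refutes the inferred statement for $\tau\ge\tau^*$. It does not contradict their results for nonrandom bases. Theorem \ref{thm:valid} proves the inferred asymptotic validity for $\tau<\tau^*$.
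\end{rem}

Under (S), a small change to the statistic removes the threshold while keeping all components.

\begin{proposition}\label{prop:floor}
Use centering (S), and replace $\hat\sigma_{jk}$ in both denominators in \eqref{eq:T} by $\max\{\hat\sigma_{jk},(\hat\lambda_j\hat\rho_k)^{1/2}\}$. Under $\mathrm H_0$ and Assumptions \ref{as:tail} and \ref{as:eig}, the conclusion of Theorem \ref{thm:valid} then holds for every $\tau\in[0,1)$.
\end{proposition}

\section{Counterexamples}\label{sec:examples}

We describe $X$, writing $\alpha=\alpha_1$, $\gamma=\gamma_1$ and $\lambda_j=(j+j_0)^{-\alpha}$. The response $Y$ is built independently in the same way from $\alpha_2$. The variables $g_j$ are standard normal, and all the ingredients are independent. Both examples are zero-inflated: a fixed proportion of subjects have the zero curve.

\medskip
\textbf{Population centering.} Let $\iota$ be Bernoulli with a sufficiently small success probability $\omega=\omega(\alpha)\le1/4$, and put
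\begin{equation}\label{eq:exP}
X=\iota\big(\ell_1^{1/2}\phi_1+G\big),\qquad G=\sum_{j\ge2}\ell_j^{1/2}g_j\phi_j ,
\end{equation}
where $\ell_1=\lambda_1/\{\omega(1-\omega)\}$ and $\ell_j=\lambda_j/\omega$ for $j\ge2$. In each sample, the last score vector is close to the constant unit vector. The two last components then have $|W|\ge7/8$, although the samples are independent.

\medskip
\textbf{Sample centering.} Now every score vector sums to zero, so a different mechanism is needed. Let $\iota$ be uniform on $\{0,1,2\}$, and let $J$ have the Pareto law $\Pb(J>x)=x^{-\vartheta}$, $x\ge1$, with $\vartheta=1-1/(2\alpha)$. Put
\begin{equation}\label{eq:exS}
X=1\{\iota\ge1\}\,\ell_1^{1/2}\phi_1+1\{\iota=2\}\,G,\qquad G=\sum_{j>J}\ell_j^{1/2}g_j\phi_j ,
\end{equation}
where $\ell_1=9\lambda_1/2$ and $\ell_j=3\lambda_j/(1-j^{-\vartheta})$ for $j\ge2$. Thus $G$ is a Gaussian process with a random number of low frequencies removed.

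A subject with one of the largest cutoffs $J$ generates a principal component of its own, with eigenvalue of order $n^{-\alpha-\gamma}$. Its score vector is about $1$ at that subject and negligible on the zero curves. The remaining entries have sum about $-1$ and Euclidean norm $O_P(n^{-1/2})$. Take one such subject in each sample. With probability about $1/9$, each of the two has a zero curve in the other sample. On that event $W$ is about $1/n$, whereas $Q=O_P(n^{-3/2})$.

\section{Concluding Remarks}\label{sec:conc}

For function-on-function regression under Assumptions \ref{as:tail} and \ref{as:eig}, the max test with all empirical principal components is valid throughout the null class exactly when $\tau<\tau^*$. The obstruction comes from the last few components, whose scores need not resemble independent observations. Under sample centering it is removed by a variance floor that has no tuning parameter.

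The results are asymptotic and concern a fixed $\tau$. They give no rate for the size error and do not cover rules that select $\tau$ from the data. The threshold is a worst-case one, and particular distributions may tolerate larger exponents. Finally, our lower bound on $T$ grows as $n^{\Theta(\tau-\tau^*)/2}$, so close to the threshold the distortion may appear only in large samples.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write $L=\log n$ and $\one=(1,\dots,1)^\top$, and put $\chi(a)=n^{-1/2}|\sum_ia_i|$ for a unit vector $a$. The abbreviation w.h.p.\ means with probability tending to one. Bernstein's inequality, nets, the Vapnik--Chervonenkis (VC) uniform law and bounds on Gaussian singular values are used in their standard forms; see Vershynin (2018).

Under $\mathrm H_0$, applying an independent uniform permutation $\pi$ to the $X$-sample preserves the joint law of the data. It leaves $\hat C_X$ unchanged and permutes the entries of every $a^{(j)}$. We may therefore condition on both samples and compute \eqref{eq:WQ} from the products $a_{\pi(i)}b_i$. In particular, the conditional mean of $Q^2$ is $1/n$.

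\section{Inequalities for permuted inner products}

Let $Z=\sum_ic_{i\pi(i)}$, where $|c_{il}|\le M$ and $n^{-1}\sum_{i,l}c_{il}^2\le v$. By Theorem 4.3 of Bercu et al.\ (2015), there is an absolute constant $C$ such that
\begin{equation}\label{eq:BDR}
\Pb\{|Z-\E Z|>C(\sqrt{vx}+Mx)\}\le4e^{-x},\qquad x>0 .
\end{equation}
If $0\le c_{il}\le1$, we may take $v=\E Z$, which gives
\begin{equation}\label{eq:count}
\Pb\{Z>C(\E Z+x)\}\le4e^{-x},\qquad\Pb(Z<\E Z/2)\le4e^{-c\E Z}.
\end{equation}

\begin{lemma}\label{lem:perm}
Let $a,b\in\R^n$ be unit vectors, and compute $W,Q,Q_0$ from $c_i=a_{\pi(i)}b_i$. There are absolute constants such that, for $x\ge1$, with probability at least $1-Ce^{-x}$,
\begin{align}
|W|&\le\chi(a)+C\sqrt x\,(Q+n^{-1/2}),\label{eq:p1}\\
|W|&\le C\{\sqrt x+\sqrt n\,\chi(a)\}\,Q/m(a),\label{eq:p2}\\
|W|&\le C\sqrt x\,Q+Cx\,m(a)m(b).\label{eq:p3}
\end{align}
If $a$ is not $\eta$-flat, then with probability at least $1-4n^2e^{-c\eta n}$,
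\begin{equation}\label{eq:p4}
|W|\le4\eta^{-3/2}\sqrt n\,Q_0 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:p1}, the array $c_{il}=b_ia_l$ has $v=1/n$, and $|\E W|\le\chi(a)$. Set to zero the entries exceeding $M=(nx)^{-1/2}$ in absolute value. This changes the mean by at most $v/M=\sqrt{x/n}$. By \eqref{eq:BDR}, the truncated sum is within $C\sqrt{x/n}$ of its mean. The number of $i$ with $|c_i|>M$ has mean at most $v/M^2=x$, so it is at most $Cx$ by \eqref{eq:count}. By Cauchy--Schwarz these terms contribute at most $C\sqrt xQ$.

For \eqref{eq:p2}, put $m=m(a)$ and $l=\lceil C_0x/m^2\rceil$, with $C_0$ large. Any $l$ terms of $W$ contribute at most $\sqrt lQ$. We may thus assume that $l<n$ and that the $l$th largest value $u$ of the $|b_i|$ is positive. Let $b'$ be $b$ with its $l$ largest entries in absolute value set to zero, and let $b''_i=\min(|b_i|,u)$. Then $\|b'\|\le\|b''\|$ and $lu^2\le\|b''\|^2$. Applying \eqref{eq:p1} to $b'$, after scaling, gives
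\begin{equation}\label{eq:p2a}
|W|\le\sqrt l\,Q+\chi(a)\|b''\|+C\sqrt x\,(Q+n^{-1/2}\|b''\|).
\end{equation}
Let $a''_i=|a_i|1\{|a_i|\le2/(m\sqrt n)\}$. The discarded entries have absolute sum at most $m\sqrt n/2$, so $\sum_ia_i''\ge m\sqrt n/2$. For $Z=\sum_ia''_{\pi(i)}(b_i'')^2$ we therefore have
\[
\E Z\ge\frac{m\|b''\|^2}{2\sqrt n},\qquad\text{and we may take}\qquad
v=\frac{\|b''\|^4}{nl},\quad M=\frac{2\|b''\|^2}{ml\sqrt n}.
\]
For large $C_0$, \eqref{eq:BDR} gives $Z\ge m\|b''\|^2/(4\sqrt n)$. Cauchy--Schwarz gives $Z\le Q\|b''\|$. Hence $\|b''\|\le4\sqrt nQ/m$, and \eqref{eq:p2} follows from \eqref{eq:p2a}.

For \eqref{eq:p3}, put $u=m(a)m(b)=\E\sum_i|c_i|$. The sum $\sum_i\min(|c_i|/u,1)$ has mean at most one, so it is at most $Cx$ by \eqref{eq:count}. The terms with $|c_i|\le u$ thus contribute at most $Cxu$ to $|W|$. There are at most $Cx$ other terms, and they contribute at most $C\sqrt xQ$.

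For \eqref{eq:p4}, fix $z\ne0$. Since $a$ is not $\eta$-flat, each event $\{|c_i-z|>\eta|z|\}$ has probability at least $\eta$. By \eqref{eq:count}, at least $\eta n/2$ of them occur, except with probability $4e^{-c\eta n}$. Take a union bound over the nonzero numbers $z=b_ia_l$. Now let $z$ be the $c_i$ nearest to $W/n$. Then $|c_i-z|\le2|c_i-W/n|$ for all $i$, so $\eta^3nz^2/2\le4Q_0^2$; this is trivial if $z=0$. Since $|W/n|\le|z|+Q_0/\sqrt n$, we obtain \eqref{eq:p4}.
\end{proof}

Because $\pi^{-1}$ is also uniform, the lemma holds with $a$ and $b$ interchanged.

\section{Proof of Proposition \ref{prop:scores}}

Both centerings are invariant under translation, so assume $\E X=0$. Write $\alpha=\alpha_1$ and $\gamma=\gamma_1$. Define $\bX h=(\ip{X_i}{h})_{i\le n}$, with adjoint $\bX^*a=\sum_ia_iX_i$. Put
\[
r=\lfloor n/L^4\rfloor,\qquad s=\lfloor r/L^2\rfloor,\qquad\eta=L^{-7}.
\]
Let $\Pi_N$ be the projection onto $\Phi_N=\mathrm{span}(\phi_1,\dots,\phi_N)$, let $\Pi_N^\perp=I-\Pi_N$, and write $\Pi=\Pi_r$.

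\medskip
\textbf{Step 1: an upper bound.} We claim that w.h.p., for all $N\le n^2$ and all $h$,
\begin{equation}\label{eq:upper}
\|\bX h\|^2\le3(n+NL^4)\big(\|h\|_X^2+\lambda_N\|h\|^2\big).
\end{equation}
Lemma 1 of Oliveira (2010), which is dimension-free and holds in a separable Hilbert space, implies the following. If $U_i$ are i.i.d., $\|U_i\|\le M$ and $\|\E U_i\otimes U_i\|\le1$, then
\[
\Pb\Big(\Big\|n^{-1}\sum_iU_i\otimes U_i\Big\|>3\Big)\le(2n)^2e^{-cn/M^2}.
\]
Take $U_i=(1+NL^4/n)^{-1/2}(C_X+\lambda_NI)^{-1/2}X_i$. We have $\sum_j\lambda_j/(\lambda_j+\lambda_N)\le CN$. Assumption \ref{as:tail} and Minkowski's inequality then give $(\E\|U_i\|^p)^{1/p}\le Cp\sqrt n/L^2$ for $p\ge2$. Hence $\Pb(\|U_i\|>M)\le n^{-4}$ for $M=C\sqrt n/L$. Apply the displayed inequality to $U_i1\{\|U_i\|\le M\}$ and take a union bound over $i$ and $N$. This proves \eqref{eq:upper}.

With $N=r$ and $K^\perp=\bX\Pi^\perp\bX^*$, it follows that
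\begin{equation}\label{eq:upper2}
\|\bX h\|^2\le12n\|h\|_X^2\quad(h\in\Phi_r),\qquad\|K^\perp\|=\|\bX\Pi^\perp\|^2\le12n\lambda_r .
\end{equation}

\textbf{Step 2: small-ball bounds.} By Assumption \ref{as:tail} and the Paley--Zygmund inequality, there is $c_0>0$ such that
\[
\Pb\{|\ip Xh-z|\ge\|h\|_X/2\}\ge c_0\qquad\text{for all $h$ and all $z\in\R$.}
\]
As $h$ ranges over a fixed subspace of dimension at most $2r$, these events form a class of VC dimension $O(r)$. Suppose that the sample size is at least a sufficiently large multiple of $r$. By the VC uniform law and the bounded differences inequality, all the empirical frequencies are then at least $c_0/2$, except with probability $e^{-cr}$. In particular, w.h.p.,
\begin{equation}\label{eq:sb1}
\|\bX h-z\one\|_1\ge cn\|h\|_X\qquad(h\in\Phi_r,\ z\in\R).
\end{equation}

Next let $B=\{1,\dots,C_Br\}$, for a large integer constant $C_B$, and let $S=\sum_{i\notin B}X_i$. For an index set $A$ with $|A|\le s$, let $F_A$ be the span of $\Phi_r$, $S$ and $\{X_i:i\in A\}$. This space has dimension at most $2r$ and is independent of $(X_i)_{i\in B\setminus A}$. There are at most $(n+1)^s=e^{o(r)}$ such sets $A$. Hence, w.h.p., for all of them,
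\begin{equation}\label{eq:sb2}
\sum_{i\in B\setminus A}(\ip{X_i}h-z)^2\ge cr\|h\|_X^2\qquad(h\in F_A,\ z\in\R).
\end{equation}

\textbf{Step 3: part (a).} By \eqref{eq:sb1}, $\ip{\hat C_Xh}h\ge c\|h\|_X^2$ on $\Phi_r$. The Courant--Fischer theorem gives $\hat\lambda_j\ge c\lambda_j$ for $j\le r$. Together with \eqref{eq:upper2}, the same bound gives
\[
\|\Pi\hat\phi_j\|_X\le C\big(\|\hat C_X^{1/2}\hat\phi_j\|+\|\hat C_X^{1/2}\Pi^\perp\hat\phi_j\|\big)\le C(\hat\lambda_j^{1/2}+\lambda_r^{1/2}).
\]
Since $\|\Pi^\perp\hat\phi_j\|_X^2\le\lambda_r\le C\hat\lambda_j$, part (a) follows.

\medskip
\textbf{Step 4: large eigenvalues.} Let $a=a^{(j)}$, $\mu=n\hat\lambda_j$ and $v=\bX^*a$. Under either centering there is $z_0\in\R$ such that
\begin{equation}\label{eq:eigen}
\bX v=\mu a+z_0\one,\qquad\mu=\|v\|^2=\ip a{\bX v}.
\end{equation}
Suppose that $\mu\ge C_2n\lambda_r$, with $C_2$ large. Since $\bX v=\bX\Pi v+K^\perp a$, \eqref{eq:upper2} gives $\sqrt n\|\Pi v\|_X\ge c\mu$. For every $\kappa\in\R$, \eqref{eq:sb1} then yields
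\[
\mu\|a-\kappa\one\|_1\ge cn\|\Pi v\|_X-12n^{3/2}\lambda_r\ge c\sqrt n\,\mu .
\]
Taking $\kappa=0$ gives $m(a)\ge c$. An $\eta$-flat unit vector has $|\kappa|\le2/\sqrt n$, and so $\|a-\kappa\one\|_1\le(2\eta+3\sqrt\eta)\sqrt n=o(\sqrt n)$. Thus $a$ is not $\eta$-flat. This proves (b) and (c) in this case. From now on, $\mu<C_2n\lambda_r$.

\medskip
\textbf{Step 5: a consequence of the eigenvalue equation.} Suppose that $a=\kappa\one+y+w$, where $y$ is supported on a set $A$ with $|A|\le s$ and $w$ vanishes on $A$. Let $\one_B$ be the indicator vector of $B$, and define
\begin{equation}\label{eq:h}
h=v-\Pi^\perp\bX^*(w+\kappa\one_B)=\Pi v+\Pi^\perp(\kappa S+\bX^*y)\in F_A .
\end{equation}
For $i\in B\setminus A$, \eqref{eq:eigen} gives
\[
\ip{X_i}h-(\mu\kappa+z_0)=\mu w_i-(K^\perp w)_i-\kappa(K^\perp\one_B)_i .
\]
By independence and $\E X=0$,
\[
\E\sum_{i\in B}(K^\perp\one_B)_i^2=|B|\Big\{\E\|\Pi^\perp X\|^4+(|B|-1)\sum_{l>r}\lambda_l^2\Big\}\le Cr^3\lambda_r^2 .
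\]
So this sum is at most $L^2r^3\lambda_r^2$ w.h.p. Combining this with \eqref{eq:sb2} and \eqref{eq:upper2}, we obtain
\begin{equation}\label{eq:key}
\|h\|_X\le C\lambda_r\big(nr^{-1/2}\|w\|+Lr|\kappa|\big).
\end{equation}

\textbf{Step 6: part (b).} Take $\kappa=0$ and let $A$ index the $s$ largest $|a_i|$. With $m=m(a)$, we have $\|w\|^2\le\|a\|_1^2/s\le L^Cm^2$. For $n\le N\le n^2$,
\[
\sqrt\mu=\|v\|\le\|\Pi_N^\perp\bX^*a\|+\lambda_N^{-1/2}\|h\|_X+\|\Pi^\perp\bX^*w\| .
\]
Bounding the three terms by \eqref{eq:upper}, \eqref{eq:key} and \eqref{eq:upper2}, respectively, gives
\[
\mu\le L^C\big(N^{1-\alpha}+N^\alpha n^{1-2\alpha}m^2+n^{1-\alpha}m^2\big).
\]
Choose $N=\lceil nm^{-2/(2\alpha-1)}\rceil$, which is at most $n^2$ because $m\ge n^{-1/2}$. Each term in parentheses is then $O(n^{1-\alpha}m^{2\gamma})$. This proves (b).

\medskip
\textbf{Step 7: part (c).} Define $Rh=(\lambda_l^{-1/2}\ip h{\phi_l})_{r<l\le2r}$, so that $\|h\|_X\ge\lambda_{2r}\|Rh\|$. The vectors $RX_i\in\R^r$ are centered and isotropic. Let $P_A$ be the projection onto the span of $\{RX_i:i\in A\}$. We first show that w.h.p.
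\begin{equation}\label{eq:dist}
\|(I-P_A)RS\|\ge\sqrt{nr}/2\qquad\text{for all }|A|\le s .
\end{equation}
This follows from three estimates and the triangle inequality.
\begin{itemize}
\item The variable $\|RS\|^2$ has mean $(n-|B|)r$ and variance $O(nr^2+n^2r)$. Hence $\|RS\|=\{1+o_P(1)\}\sqrt{nr}$.
\item By \eqref{eq:upper2}, $\|R\bX^*\|^2\le Cn$. Hence $\|\sum_{i\in A\setminus B}RX_i\|\le C\sqrt{ns}=o(\sqrt{nr})$ for all $A$.
\item Given $(X_i)_{i\in A}$, apply Bernstein's inequality on a $1/2$-net of the unit sphere in the range of $P_A$. This gives $\|P_A\sum_{i\notin A\cup B}RX_i\|\le\sqrt{nr}/4$, except with probability $2\cdot5^se^{-cr}$. A union bound covers all $A$.
\end{itemize}

Now suppose that $a$ is $\eta$-flat. Since $\eta n\le s$, Step 5 applies with some $\kappa\ne0$ and $\|w\|\le\eta|\kappa|\sqrt n$. By \eqref{eq:h}, $(I-P_A)Rh=\kappa(I-P_A)RS$, so \eqref{eq:dist} gives $\|h\|_X\ge c|\kappa|\lambda_r\sqrt{nr}$. But \eqref{eq:key} gives
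\[
\|h\|_X\le C|\kappa|\lambda_r\sqrt{nr}\,\big(\eta n/r+L\sqrt{r/n}\big)\le CL^{-1}|\kappa|\lambda_r\sqrt{nr}.
\]
These bounds are incompatible for large $n$, which proves (c). \qed

\section{Proofs of Theorem \ref{thm:valid} and Proposition \ref{prop:floor}}

In this section $\mathrm H_0$ and Assumptions \ref{as:tail} and \ref{as:eig} are in force. Fix $\delta_0>0$ with $\delta_0<\min(\alpha_1,\alpha_2)-1$.

\begin{lemma}\label{lem:moments}
For each $\delta>0$, the following quantities and their analogues for $Y$ are $O_P(1)$:
\[
\max_jj^{\alpha_1-\delta}\hat\lambda_j,\qquad
\max_{j,k}(jk)^{\delta_0}(\hat\sigma_{jk}^2+\hat\lambda_j\hat\rho_k),\qquad
\max_jj^{-1-\delta}n\chi(a^{(j)})^2 .
\]
\end{lemma}

\begin{proof}
Put $\hat\lambda_j=0$ for $j>p_1$. The variational principle gives
\[
\lceil j/2\rceil\hat\lambda_j\le\sum_{l>\lfloor j/2\rfloor}\hat\lambda_l\le\sum_{l>\lfloor j/2\rfloor}\ip{\hat C_X\phi_l}{\phi_l},
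\]
so $\E\hat\lambda_j\le Cj^{-\alpha_1}$. Markov's inequality along $j=2^l$ and monotonicity give the first claim. Since $\hat\sigma_{jk}^2\le n\hat\lambda_j\hat\rho_kQ^2$ and $Q^2$ has conditional mean $1/n$,
\[
\E\sum_{j,k}(jk)^{\delta_0}(\hat\sigma_{jk}^2+\hat\lambda_j\hat\rho_k)\le2\sum_{j,k}(jk)^{\delta_0}\E\hat\lambda_j\,\E\hat\rho_k\le C .
\]
This gives the second claim.

The third quantity vanishes under (S). Under (P), indices $j>n/L^4$ are covered by $\chi\le1$. For the other indices, Proposition \ref{prop:scores}(a) and Cauchy--Schwarz give, w.h.p.,
\[
\chi(a^{(j)})^2=\hat\lambda_j^{-1}\ip{\bar X-\E X}{\hat\phi_j}^2\le C\|(C_X+\lambda_jI)^{-1/2}(\bar X-\E X)\|^2 .
\]
The right side increases with $j$ and has mean at most $Cj/n$. Apply Markov's inequality along $j=2^l$ again.
\end{proof}

\begin{lemma}\label{lem:boot}
For every $\tau\in[0,1)$, $\hat q\to q$ in probability. For each fixed $D$, $(|T_{jk}|)_{jk\le D}$ converges in law to $(|\mathcal G_{jk}|)_{jk\le D}$.
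\end{lemma}

\begin{proof}
The eigenvalues are simple, so for fixed $j$ and $k$ the elements $\hat\phi_j$ and $\hat\psi_k$ are consistent up to sign. By the Hilbert space central limit theorem, $n^{-1/2}\sum_iX_i^\circ\otimes Y_i^\circ$ converges in law to a Gaussian operator. Its coordinates in the population eigenbases are independent $N(0,\lambda_j\rho_k)$ variables. By the law of large numbers for the covariance operator of the centered tensor product, the block of $\hat\Sigma$ with $jk\le D$ converges in probability to $\mathrm{diag}(\lambda_j\rho_k)$, whatever the signs. This proves the second assertion and its bootstrap analogue.

On an event of arbitrarily high probability, Lemma \ref{lem:moments} gives, for each $\varepsilon>0$,
\[
\Pb\Big(\max_{jk>D}|S^\star_{jk}|/\hat\sigma_{jk}^\tau>\varepsilon\ \Big|\ \text{data}\Big)\le2\sum_{jk>D}\exp\{-c\varepsilon^2(jk)^{\delta_0(1-\tau)}\}.
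\]
The right side tends to zero as $D\to\infty$. Hence the conditional law of $M^\star$ converges weakly, in probability, to that of $\sup\mathcal G_{jk}$. This supremum is positive almost surely. Its distribution function $\prod_{j,k}\Pb(\mathcal G_{jk}\le x)$ is continuous and strictly increasing on $(0,\infty)$, so $\hat q\to q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
It suffices to show that, for some $\delta_1>0$,
\begin{equation}\label{eq:goal}
\max_{j,k}(jk)^{\delta_1}|T_{jk}|=O_P(1).
\end{equation}
Indeed, \eqref{eq:goal} and Lemma \ref{lem:boot} imply that $T$ converges in law to $\sup|\mathcal G_{jk}|$, whose distribution is continuous. The limiting size lies in $[\varrho/2,\varrho]$ by symmetry and a union bound.

Fix a small $\delta\in(0,1/2)$. Apply Lemma \ref{lem:perm} to each pair $(a,b)=(a^{(j)},b^{(k)})$, in both orders, with $x=x_0+2\log(jk)$ and $\eta=L^{-7}$. By Proposition \ref{prop:scores}(c), the total failure probability is at most $Ce^{-x_0}+o(1)$. We may therefore work on an event of arbitrarily high probability on which these inequalities, Proposition \ref{prop:scores} for both samples, and the bounds of Lemma \ref{lem:moments} all hold. Constants may depend on $\delta$ and on this probability.

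On this event, \eqref{eq:p4} shows that $Q_0=0$ implies $W=0$ and $T_{jk}=0$. We discard such pairs. For the others,
\begin{equation}\label{eq:t}
|t|\le L^C\sqrt n,\qquad\text{and}\qquad|t|\le\sqrt2\,|W|/Q\quad\text{if }W^2\le nQ^2/2 .
\end{equation}
Let $C_1$ be a large constant. If $|W|\le C_1\sqrt xQ$, then \eqref{eq:t}, \eqref{eq:rep} and Lemma \ref{lem:moments} give
\[
|T_{jk}|\le C\sqrt x\,(jk)^{-\delta_0(1-\tau)/2},
\]
which is enough for \eqref{eq:goal}. It remains to treat pairs with
\begin{equation}\label{eq:bad}
|W|>C_1\sqrt x\,Q .
\end{equation}

\emph{Centering (S).} Here $\chi(a)=\chi(b)=0$. Put $m=\max\{m(a),m(b)\}$. By \eqref{eq:p2}, $|W|/Q\le C\sqrt x/m$. If $C_1$ is large, \eqref{eq:bad} forces both vectors into the second alternative of Proposition \ref{prop:scores}(b). Also, \eqref{eq:p3} and \eqref{eq:bad} bound $|W|$. We obtain
\[
\hat\lambda_j\hat\rho_k\le L^Cn^{-\alpha_1-\alpha_2}m^{2\gamma_1+2\gamma_2},\qquad|W|\le L^Cm^2 .
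\]
Moreover, $|t|\le L^C/m$. This is immediate from \eqref{eq:t} if $W^2\le nQ^2/2$. Otherwise $\sqrt{n/2}\le C\sqrt x/m$, and the first bound in \eqref{eq:t} applies. By \eqref{eq:rep},
\[
|T_{jk}|\le L^Cm^{-\tau}\big(n^{1-\alpha_1-\alpha_2}m^{4+2\gamma_1+2\gamma_2}\big)^{(1-\tau)/2}.
\]
The right side is monotone in $m\in[n^{-1/2},1]$. Evaluating it at the endpoints gives
\[
|T_{jk}|\le L^C\max\big\{n^{(1-\alpha_1-\alpha_2)(1-\tau)/2},\ n^{\{1-(1-\tau)\Theta\}/2}\big\}.
\]
Both exponents are negative when $\tau<\tau^*$. Since $jk\le n^2$, \eqref{eq:goal} follows.

\emph{Centering (P).} Suppose that $j\le k$; the other case is symmetric. By \eqref{eq:p1}, \eqref{eq:bad} and Lemma \ref{lem:moments},
\[
\sqrt n|W|\le2\sqrt n\chi(a)+C\sqrt x\le C\sqrt j\,(jk)^\delta .
\]
The same final bound holds for $|t|$. Indeed, if $j\le n^{1-\delta}$, parts (a) and (b) of Proposition \ref{prop:scores} imply $m(a)\ge c$. Then \eqref{eq:p2} gives $W^2/Q^2\le C(x+j^{1+\delta})=o(n)$, and the second bound in \eqref{eq:t} applies. If $j>n^{1-\delta}$, then $jk\ge n$ and $|t|\le L^C\sqrt n\le C\sqrt j\,(jk)^\delta$.

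Since $j\le(j^{\alpha_1}k^{\alpha_2})^{1/\Theta}$, \eqref{eq:rep} and Lemma \ref{lem:moments} now give
\[
|T_{jk}|\le C\sqrt j\,(jk)^{2\delta}(j^{\alpha_1}k^{\alpha_2})^{-(1-\tau)/2}
\le C(jk)^{2\delta}(j^{\alpha_1}k^{\alpha_2})^{-(\tau^*-\tau)/2}.
\]
Taking $\delta<(\tau^*-\tau)/4$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
Let $\check\sigma_{jk}$ be the modified standard deviation. It has the same limit as $\hat\sigma_{jk}$ for fixed $j,k$, and it obeys the same bound in Lemma \ref{lem:moments}. Hence Lemma \ref{lem:boot} continues to hold.

Use \eqref{eq:p1} with $\chi(a)=0$ and $x=x_0+2\log(jk)$. Since $Q\le Q_0+|W|/\sqrt n$ and $x=o(n)$, it gives $|W|\le C\sqrt x(Q_0+n^{-1/2})$. Thus $\sqrt n|\bar V_{jk}|\le C\sqrt x\,\check\sigma_{jk}$. The modified statistic is at most $C\sqrt x\,\check\sigma_{jk}^{1-\tau}$ in absolute value, and \eqref{eq:goal} follows for every $\tau<1$.
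\end{proof}

\section{Proof of Theorem \ref{thm:fail}}

\subsection{The assumptions and a reduction}

In both \eqref{eq:exP} and \eqref{eq:exS}, the coordinates $\ip X{\phi_j}$ are uncorrelated with variances $\lambda_j$, and $\ell_j\le C\lambda_j$. The variable $\ip{X-\E X}h$ is the sum of a term bounded by $C\|h\|_X$ and a conditionally centered Gaussian term with variance at most $C\|h\|_X^2$. Hence $X$ is sub-Gaussian.

By Minkowski's inequality, $\|A(X-\E X)\|$ then has $L^p$ norm at most $C\sqrt p$ times its $L^2$ norm, for every bounded operator $A$ and $p\ge2$. The same holds for $Y$. It follows that $\|X-\E X\|\,\|Y-\E Y\|$ is sub-exponential. Conditioning on $X$ also shows that $\ip{A(X-\E X)}{Y-\E Y}$ has $L^p$ norm at most $Cp$ times its $L^2$ norm. These are the two conditions in Assumption 3.1 of Lin and Lin (2021).

Their Assumption 3.2 requires fourth-moment and eigenvalue bounds, which hold when $\alpha_1>2$. It also restricts $\beta$, which is zero here, and the correlation matrix of the products of population scores, which is the identity here. Their Assumption 3.3 holds because $p_1p_2\le n^2$.

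We shall prove that for each $\tau\in[0,1)$ and $\varepsilon>0$ there is $c>0$, \emph{not depending on $j_0$}, such that
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\Pb\big(T\ge c\,n^{\{1-(1-\tau)\Theta\}/2}\big)\ge1-\varepsilon .
\end{equation}
Since $\hat q\to q$ by Lemma \ref{lem:boot}, this gives part (1) of the theorem. For part (2), note that $\sup_{j,k}\mathcal G_{jk}$ with parameter $j_0$ has the law of $\sup_{j,k>j_0}\mathcal G_{jk}$ with parameter $0$. Hence $q\to0$ as $j_0\to\infty$, and \eqref{eq:lower} gives part (2).

As $j\to\infty$, $j^\alpha\ell_j$ tends to a positive limit that is free of $j_0$. The estimates below involve $\ell_j$ only for $j\ge cn$, apart from $\ell_1$, which enters only negligible terms. Their constants, including those in the $O_P$ bounds, are therefore free of $j_0$ once $n$ is large enough in terms of $j_0$.

\subsection{Population centering}

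Let $I=\{i:\iota_i=1\}$ and $n_1=|I|$, so that $n_1/n\to\omega$. The Gram matrix of $(G_i)_{i\in I}$ is
\[
K=\sum_{j\ge2}\ell_jg^{(j)}g^{(j)\top},
\]
where, given $I$, the $g^{(j)}$ are independent standard Gaussian vectors in $\R^{n_1}$. We have
\begin{equation}\label{eq:formP}
a^\top\bG a=\ell_1\Big(\sum_{i\in I}a_i-\omega\sum_{i=1}^na_i\Big)^2+a_I^\top Ka_I .
\end{equation}
The smallest singular value of an $n_1\times4n_1$ standard Gaussian matrix is at least $\{1-o_P(1)\}\sqrt{n_1}$. Hence w.h.p.
\begin{equation}\label{eq:Kmin}
\lambda_{\min}(K)\ge n_1\ell_{4n_1+1}/2\ge c_\alpha n_1\ell_{n_1},
\end{equation}
where $c_\alpha$, and $C_\alpha$ below, depend only on $\alpha$. The range of $\bG$ lies in the space $\mathcal S$ of vectors that are constant off $I$, and \eqref{eq:formP} is positive definite on $\mathcal S$. So the last score vector $a$ minimizes \eqref{eq:formP} over unit vectors in $\mathcal S$. Denote the minimum by $\mu=n\hat\lambda_{p_1}$.

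To bound $\mu$ from above, let $P$ project $\R^{n_1}$ onto the orthogonal complement of $\{g^{(j)}:2\le j\le n_1/2\}$. By rotational invariance, $\|P\one\|^2/n_1\to1/2$ in probability. The vector $w=n_1P\one/\|P\one\|^2$ has sum $n_1$, and $\|w\|^2\le3n_1$ w.h.p. Given $w$, the variable $w^\top Kw$ has mean $\|w\|^2\sum_{j>n_1/2}\ell_j$ and relative variance $O(1/n_1)$. Thus $w^\top Kw\le C_\alpha n_1^2\ell_{n_1}$ w.h.p.

Extend $w$ off $I$ by the constant $(1-\omega)n_1/\{\omega(n-n_1)\}$, which tends to one. The first term of \eqref{eq:formP} then vanishes, and the extended vector has squared norm at least $n/2$ w.h.p. Therefore
\[
\mu\le C_\alpha\omega n_1\ell_{n_1},\qquad\|a_I\|^2\le\mu/\lambda_{\min}(K)\le C_\alpha\omega .
\]
Since $a$ is a unit vector that is constant off $I$, we can fix $\omega=\omega(\alpha)$ so small that, with a suitable sign, $\|a-n^{-1/2}\one\|\le1/4$ w.h.p.

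To bound $\mu$ from below, note that $\sum_ia_i\ge3\sqrt n/4$, while the first term of \eqref{eq:formP} is at most $\mu=o(1)$. Hence $\sum_{i\in I}a_i\ge\omega\sqrt n/2$, and $\|a_I\|^2\ge\omega/5$ w.h.p. Now \eqref{eq:Kmin} gives $\mu\ge cn^{1-\alpha}$.

The same conclusions hold for the last score vector $b$ of the $Y$-sample. For this pair, w.h.p.,
\[
W=1-\|a-b\|^2/2\ge7/8,\qquad n\hat\lambda_{p_1}\hat\rho_{p_2}\ge cn^{1-\Theta}.
\]
Also $Q_0\le Q=O_P(n^{-1/2})$, because $Q^2$ has conditional mean $1/n$. Thus, with probability at least $1-\varepsilon-o(1)$,
\[
T\ge(n\hat\lambda_{p_1}\hat\rho_{p_2})^{(1-\tau)/2}\,W/Q^\tau\ge c\,n^{(1-\Theta)(1-\tau)/2+\tau/2}.
\]
This is \eqref{eq:lower}.

\subsection{Sample centering}

Let $I_l=\{i:\iota_i=l\}$ and $n_l=|I_l|$ for $l=0,1,2$, so that $n_l/n\to1/3$. Let $i_k$ be the index in $I_2$ with the $k$th largest $J_i$. Put
\[
\Lambda(x)=\sum_{j>x}\ell_j,\qquad d_k=\Lambda(J_{i_k}).
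\]
For fixed $k$, the vector $n^{-1/\vartheta}(J_{i_1},\dots,J_{i_k})$ converges in law to $((3\Gamma_l)^{-1/\vartheta})_{l\le k}$, where the $\Gamma_l$ are the arrival times of a unit-rate Poisson process. Also $\Lambda(x)\sim3x^{1-\alpha}/(\alpha-1)$ and $(\alpha-1)/\vartheta=\alpha-1+\gamma$. Hence
\begin{equation}\label{eq:order}
n^{\alpha-1+\gamma}(d_1,\dots,d_k)\ \text{converges in law to a vector with distinct positive entries.}
\end{equation}
Write $e_i$ for the $i$th coordinate vector.

\begin{lemma}\label{lem:loc}
For each fixed $k$, the $k$th smallest positive eigenvalue $\mu_k$ of $\bG$ and its suitably signed unit eigenvector $a$ satisfy
\[
\mu_k=\{1+o_P(1)\}d_k,\qquad\|a-e_{i_k}\|=O_P(n^{-1/2}),\qquad\max_{i\in I_0}|a_i|=o_P(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the high-frequency Gram matrix.} Let $K$ be the Gram matrix of $(G_i)_{i\in I_2}$. For $r\ge n$, let $K_r$ be its part coming from frequencies $j>r$. Given all $\iota_i$ and $J_i$, the mean of $K_r$ is
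\[
D_r=\mathrm{diag}\{\Lambda(J_i\vee r):i\in I_2\}.
\]
For unit vectors $y$ and $z$, the form $y^\top D_r^{-1}K_rz$ is conditionally a sum over $j>r$ of independent products of two Gaussian variables. The $j$th term has $\psi_1$ norm at most $Cu_j$, where
\[
u_j^2=\ell_j^2\sum_{i\in I_2}\frac{y_i^2\,1\{j>J_i\vee r\}}{\Lambda(J_i\vee r)^2}.
\]
Since $\ell_j\asymp j^{-\alpha}$, we have $\max_ju_j\le C/r$ and $\sum_ju_j^2\le C/r$. Bernstein's inequality, with $1/4$-nets for $y$ and $z$, shows that w.h.p.
\begin{equation}\label{eq:conc}
\|D_r^{-1}K_r-I\|\le C\sqrt{n/r}.
\end{equation}
The symmetric matrix $D_r^{-1/2}K_rD_r^{-1/2}$ is similar to $D_r^{-1}K_r$. Consequently
\begin{equation}\label{eq:Klower}
K\succeq K_r\succeq(1-C\sqrt{n/r})D_r .
\end{equation}
The variable $J^{2\alpha-1}$ is Pareto with index $1/(2\alpha)<1$, so $\sum_iJ_i^{2\alpha-1}=O_P(n^{2\alpha})$. It follows that
\begin{equation}\label{eq:trace}
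\mathrm{tr}\,D_r^{-2}\le Cnr^{2\alpha-2}+Cr^{-1}\sum_iJ_i^{2\alpha-1}=O_P(nr^{2\alpha-2}).
\end{equation}

\textbf{Step 2: a bound on $K^{-1}$.} Take $r=C_0n$, with $C_0$ so large that the right side of \eqref{eq:conc} is at most $1/4$, and write $D=D_r$. We claim that w.h.p.
\begin{equation}\label{eq:inv}
\|K^{-1}\xi\|\le4\|D^{-1}\xi\|\qquad\text{for all }\xi .
\end{equation}
Let $w=K^{-1}\xi$ and $O=\{i\in I_2:J_i>r\}$. By \eqref{eq:Klower}, $\frac34\|D^{1/2}w\|^2\le w^\top\xi$. The diagonal entries of $D$ are at most $\Lambda(r)$, with equality off $O$. Hence
\[
\Lambda(r)^{1/2}\|w_{O^c}\|\le\|D^{1/2}w\|\le\tfrac43\|D^{-1/2}\xi\|\le\tfrac43\Lambda(r)^{1/2}\|D^{-1}\xi\| .
\]
The rows of $K$ and $K_r$ indexed by $O$ coincide, so \eqref{eq:conc} gives $\|w_O\|\le\|D^{-1}\xi\|+\|w\|/4$. Adding the bounds for $w_O$ and $w_{O^c}$ proves \eqref{eq:inv}.

\medskip
\textbf{Step 3: an approximate eigenvector.} Put $e=e_{i_k}$ and $\xi=Ke-d_ke$. Given all $\iota_i$ and $J_i$, each entry of $\xi$ has second moment at most
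\[
2\sum_{j>J_{i_k}}\ell_j^2\le CJ_{i_k}^{1-2\alpha}=O_P(n^{-2\alpha}).
\]
With \eqref{eq:trace}, this gives $\|D^{-1}\xi\|^2=O_P(1/n)$. By \eqref{eq:inv}, the vector $f=d_kK^{-1}e=e-K^{-1}\xi$ satisfies $\|f-e\|=O_P(n^{-1/2})$. In particular, $\one^\top f=O_P(1)$.

Let $\mathcal S$ be the space of vectors in $\R^n$ that sum to zero and are constant on each of $I_0$ and $I_1$. It contains the range of $\bG$. Define $\tilde a\in\mathcal S$ to equal $f$ on $I_2$, $-\one^\top f/n_1$ on $I_1$, and zero on $I_0$. Then $\|\tilde a-e\|=O_P(n^{-1/2})$ and $\sum_i\tilde a_iX_i=\sum_{i\in I_2}f_iG_i$. Since each $G_i$ is orthogonal to $\phi_1$ and $Kf=d_ke$, we get $\bG\tilde a=d_kHe$, where $H=I-n^{-1}\one\one^\top$. Therefore
\begin{equation}\label{eq:resid}
\|\bG\tilde a-d_k\tilde a\|=d_k\|H(e-\tilde a)\|=d_k\,O_P(n^{-1/2}).
\end{equation}

\textbf{Step 4: the spectral gap.} Let $y\in\mathcal S$ take the values $y^{(0)}$ on $I_0$ and $y^{(1)}$ on $I_1$, and let $z$ be its restriction to $I_2$. Then
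\[
\mathcal E:=y^\top\bG y=\ell_1(n_0y^{(0)})^2+z^\top Kz ,
\]
so $\bG$ is positive definite on $\mathcal S$ w.h.p. Now use \eqref{eq:Klower} and \eqref{eq:trace} with $r=nL$, noting that $J_{i_k}>r$ w.h.p. Uniformly over $y$ vanishing at $i_1,\dots,i_{k-1}$, we have
\[
\|z\|^2\le\{1+o_P(1)\}\,\mathcal E/d_k,\qquad n_0(y^{(0)})^2\le\mathcal E/(\ell_1n_0).
\]
Since $n_1y^{(1)}=-n_0y^{(0)}-\one^\top z$ and $(\one^\top z)^2\le(\mathrm{tr}\,D_r^{-1})\,z^\top D_rz$, we also have
\[
n_1(y^{(1)})^2\le\frac{2\mathcal E}{n_1}\big(\ell_1^{-1}+2\,\mathrm{tr}\,D_r^{-1}\big)=\mathcal E\,O_P(r^{\alpha-1}),
\]
where we used $\mathrm{tr}\,D_r^{-1}\le(n\,\mathrm{tr}\,D_r^{-2})^{1/2}$. By \eqref{eq:order}, $r^{\alpha-1}d_k=o_P(1)$. Thus $\|y\|^2\le\{1+o_P(1)\}\mathcal E/d_k$, and the Courant--Fischer theorem gives $\mu_k\ge\{1-o_P(1)\}d_k$.

On the other hand, \eqref{eq:resid} supplies an eigenvalue $\{1+o_P(1)\}d_l$ for each $l\le k$. These are distinct w.h.p.\ by \eqref{eq:order}. Hence $\mu_k=\{1+o_P(1)\}d_k$ for every fixed $k$.

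Let $\Delta$ be the distance from $d_k$ to the eigenvalues $\mu_l$, $l\ne k$. The preceding conclusion and \eqref{eq:order} give $d_k/\Delta=O_P(1)$. By \eqref{eq:resid}, the component of $\tilde a$ orthogonal to $a$ has norm $O_P(n^{-1/2})$. So $\|a-e\|=O_P(n^{-1/2})$ for a suitable sign.

\medskip
\textbf{Step 5: the entries on $I_0$.} Take $i\in I_0$ and $l\in I_1$. Subtracting rows $i$ and $l$ of $\bG a=\mu_ka$ gives
\[
\mu_k(a_l-a_i)=\ell_1\sum_{h\notin I_0}a_h=-\ell_1n_0a_i .
\]
Because $a\in\mathcal S$ is a unit vector, $|a_i|\le n_0^{-1/2}$ and $|a_l|\le n_1^{-1/2}$. Since $\mu_k=o_P(1)$, it follows that $a_i=o_P(n^{-3/2})$.
\end{proof}

We can now prove \eqref{eq:lower}. Use primes for the $Y$-sample, and fix $k$. Let $a$ and $b$ be the score vectors given by Lemma \ref{lem:loc} for the two samples. Obtain $w$ from $a$ by setting entry $i_k$ to zero, and $w'$ from $b$ by setting entry $i_k'$ to zero. Both $w$ and $w'$ have norm $O_P(n^{-1/2})$. Since $a$ and $b$ sum to zero, both $w$ and $w'$ have sum $-1+o_P(1)$.

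Under the random permutation, $\sum_iw_iw_i'$ has mean $(\one^\top w)(\one^\top w')/n$ and variance at most $\|w\|^2\|w'\|^2/(n-1)$. Likewise, $\sum_iw_i^2w_i'^2$ has mean $\|w\|^2\|w'\|^2/n$. Therefore
\[
\sum_iw_iw_i'=\frac{1+o_P(1)}n,\qquad\sum_iw_i^2w_i'^2=O_P(n^{-3}).
\]
Consider the event $E_k=\{i_k\in I_0',\ i_k'\in I_0\}$. On $E_k$, the two omitted products $a_{i_k}b_{i_k}$ and $a_{i_k'}b_{i_k'}$ are $o_P(n^{-3/2})$ by Lemma \ref{lem:loc}. So on $E_k$,
\[
W=\{1+o_P(1)\}/n,\qquad Q_0\le Q=O_P(n^{-3/2}).
\]
For this pair of components, the factor $n\hat\lambda\hat\rho$ in \eqref{eq:rep} equals $\mu_k\mu_k'/n$. By \eqref{eq:order} and Lemma \ref{lem:loc}, it is of exact order $n^{1-\alpha_1-\alpha_2-\gamma_1-\gamma_2}=n^{3-\Theta}$ in probability. Hence on $E_k$, outside an event of arbitrarily small probability,
\[
T\ge(\mu_k\mu_k'/n)^{(1-\tau)/2}\,|W|/Q^\tau\ge c\,n^{(3-\Theta)(1-\tau)/2-1+3\tau/2}=c\,n^{\{1-(1-\tau)\Theta\}/2}.
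\]

Finally, fix $k_0$. Under the random permutation, the $2k_0$ membership events defining $E_1,\dots,E_{k_0}$ are asymptotically independent, each with probability tending to $1/3$. Thus
\[
\Pb(E_1\cup\dots\cup E_{k_0})\to1-(8/9)^{k_0}.
\]
Choosing first $k_0$ large and then $c$ small proves \eqref{eq:lower}, and with it Theorem \ref{thm:fail}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and Savage, L. J. (1956), ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.

Bao, Z., Lee, J., and Xu, X. (2024), ``Phase transition for the bottom singular vector of rectangular random matrices,'' arXiv:2409.01819.

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020), ``Benign overfitting in linear regression,'' \emph{Proceedings of the National Academy of Sciences}, 117, 30063--30070.

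Bercu, B., Delyon, B., and Rio, E. (2015), \emph{Concentration Inequalities for Sums and Martingales}, Springer.

Cardot, H., Ferraty, F., Mas, A., and Sarda, P. (2003), ``Testing hypotheses in the functional linear model,'' \emph{Scandinavian Journal of Statistics}, 30, 241--255.

Hilgert, N., Mas, A., and Verzelen, N. (2013), ``Minimax adaptive tests for the functional linear model,'' \emph{Annals of Statistics}, 41, 838--869.

Horv\'ath, L. and Kokoszka, P. (2012), \emph{Inference for Functional Data with Applications}, Springer.

Kokoszka, P., Maslova, I., Sojka, J., and Zhu, L. (2008), ``Testing for lack of dependence in the functional linear model,'' \emph{Canadian Journal of Statistics}, 36, 207--222.

Koltchinskii, V. and Mendelson, S. (2015), ``Bounding the smallest singular value of a random matrix without concentration,'' \emph{International Mathematics Research Notices}, 2015, 12991--13008.

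Lei, J. (2014), ``Adaptive global testing for functional linear models,'' \emph{Journal of the American Statistical Association}, 109, 624--634.

Lin, Y. and Lin, Z. (2021), ``Hypothesis testing for functional linear models via bootstrapping,'' arXiv:2109.02309. Citations refer to the revised version bearing this title.

Lin, Z., Lopes, M. E., and M\"uller, H.-G. (2023), ``High-dimensional MANOVA via bootstrapping and its application to functional and sparse count data,'' \emph{Journal of the American Statistical Association}, 118, 177--191.

Liu, M. and Lopes, M. E. (2024), ``Robust max statistics for high-dimensional inference,'' arXiv:2409.16683.

Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973), ``Limit distributions of self-normalized sums,'' \emph{Annals of Probability}, 1, 788--809.

Lopes, M. E., Lin, Z., and M\"uller, H.-G. (2020), ``Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data,'' \emph{Annals of Statistics}, 48, 1214--1229.

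Oliveira, R. I. (2010), ``Sums of random Hermitian matrices and an inequality by Rudelson,'' \emph{Electronic Communications in Probability}, 15, 203--212; arXiv:1004.3821.

Ramsay, J. O. and Silverman, B. W. (2005), \emph{Functional Data Analysis}, 2nd ed., Springer.

Rudelson, M. and Vershynin, R. (2016), ``No-gaps delocalization for general random matrices,'' \emph{Geometric and Functional Analysis}, 26, 1716--1776.

Su, Z.-Y. and Zhao, Y.-K. (2026), ``Sharp high-dimensional self-normalized central limit theorems,'' arXiv:2611.31060.

Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

\endgroup
\end{document}
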